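# An Asymptotic Goldman-Tucker Theorem for the Monotone Semidefinite Linear Complementarity Problem and the Exact Ramification of Its Alizadeh-Haeberly-Overton Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper describes the approximate solutions of any monotone semidefinite linear complementarity problem that has a solution. Strict complementarity, nondegeneracy and strict feasibility are not assumed. There is a unique symmetric matrix $\Lambda$ such that bounded positive semidefinite pairs with residual $O(\theta)$ satisfy $X\preceq C\theta^{\Lambda}$ and $Y\preceq C\theta^{I-\Lambda}$, and well-centered pairs attain these orders. Let $q$ be the least common denominator of the eigenvalues of $\Lambda$. The Alizadeh-Haeberly-Overton trajectories are analytic at $\theta=0$ jointly in $\theta^{1/q}$, the weight and the initial point, and no smaller integer has this property. We characterize the possible spectra of $\Lambda$. For a strictly feasible primal-dual pair of semidefinite programs of order $n\ge2$, it follows that the central path is within $O(\theta^{1/2^{n-2}})$ of its limit, and this exponent is best possible.

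**Key words** Semidefinite Linear Complementarity Problem, Semidefinite Programming, Strict Complementarity, Central Path, Ramification Index, Error Bound

## 1. Introduction.

The local analysis of interior-point algorithms starts from the orders of magnitude of the variables. For the LP (linear program), the Goldman-Tucker theorem [9] implies that each variable on the central path has order $1$ or $\theta$, where $\theta$ is the path parameter. For the monotone LCP (linear complementarity problem), the order $\sqrt\theta$ may also occur, and Stoer and Wechs [23] proved that the weighted trajectories are analytic in $\sqrt\theta$.

For the SDP (semidefinite program) and the SDLCP (semidefinite linear complementarity problem), a comparable theory is available under strict complementarity. Block estimates were given by Potra and Sheng [20] and by Luo, Sturm and Zhang [16]. Kojima, Shida and Shindoh [12] sharpened them in the region where $XY+YX$ is positive definite. They used the result to study the quadratic convergence of an algorithm based on the AHO (Alizadeh-Haeberly-Overton) direction [1], and Lu and Monteiro [14] completed that argument with a modified corrector. Analyticity at $\theta=0$ was proved for the central path by Halická [10], and for the weighted AHO trajectories in [15, 21].

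Much less is known when strict complementarity fails. The central path converges, but not necessarily to the analytic center of the solution set [11]. A special class of problems was analyzed in [6], and bounds on the vanishing eigenvalues follow from the error bound of Sturm [25]; see [18]. For an SDP of order $n$ with $m$ constraints, Basu and Mohammad-Nezhad [3] bounded the distance from the central path to its limit by $O(\theta^{1/N})$ with $N=2^{O(m+n^2)}$, while the known examples only require $N$ to be exponential in $n$. They also bounded the *ramification index*, the least $N$ for which the path is analytic in $\theta^{1/N}$, by $2^{O(m^2+n^2m+n^4)}$ [4].

Recently, Mohammad-Nezhad, Sampourmahani and Terlaky [17] showed that one $N$ serves all feasible AHO trajectories with weights near the identity. Their theorem gives neither joint analyticity nor estimates uniform in the weight, so their convergence theorem takes a uniform regularity condition as a hypothesis.

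We use the following notation. $\mathcal S$ is the space of real symmetric matrices of order $n$, $d=n(n+1)/2$ is its dimension, and $\mathcal S_{++}$ is the positive definite cone. We put $X\bullet Y=\mathrm{Tr}\,X^TY$ and $X\circ Y=(XY+YX)/2$, and all norms are Frobenius norms. For a pair $Z=(X,Y)$, the relations $Z\succeq O$ and $Z\succ O$ refer to both components.

Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $d$ whose direction space $\mathcal F_0$ is *monotone*, that is, $U\bullet V\ge0$ for all $(U,V)\in\mathcal F_0$. The monotone SDLCP [13] is the problem

$$\text{find } (X,Y)\in\mathcal F \text{ with } X\succeq O,\ Y\succeq O,\ X\bullet Y=0. \tag{1}$$

We speak of *the SDP case* when $\mathcal F_0=\mathcal L\times\mathcal L^\perp$ for a subspace $\mathcal L\subset\mathcal S$. The solutions of (1) are then the optimal pairs, with zero duality gap, of an SDP and its dual.

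This paper has three purposes. The first is to show that every solvable problem (1) is strictly complementary in an asymptotic sense: in one fixed orthonormal basis, the exponents of $\theta$ in $X$ and in $Y$ add up to one. The second is to prove that these exponents determine the ramification index of all AHO trajectories, with joint analyticity. The third is to find out which exponents can occur. In the SDP case the only restriction is that every exponent other than $0$ and $1$ is the midpoint of two others. This gives the exact worst-case ramification index $2^{n-2}$.

Section 2 states these results. Section 3 collects lemmas, and Sections 4 and 5 contain the proofs. Section 6 derives the exact Hölder exponent of the error bound and a lower bound on the size of semidefinite representations of power functions. Section 7 applies the analyticity to the local convergence of an algorithm.

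## 2. The Exponent Matrix and the Trajectories.

Besides monotonicity, our only standing assumption is the following.

**Hypothesis 2.1.** The SDLCP (1) has a solution $Z^*=(X^*,Y^*)$.

For $Z\succeq O$, $K\ge1$ and $\theta\in(0,1]$, define

$$\mathrm{res}(Z)=\mathrm{dist}(Z,\mathcal F)+X\bullet Y,\qquad \mathcal A(K,\theta)=\{Z\succeq O:\ \|Z\|\le K,\ \mathrm{res}(Z)\le K\theta\}.$$

Let $\Lambda\in\mathcal S$ with $O\preceq\Lambda\preceq I$, and write $\theta^\Lambda=\exp((\log\theta)\Lambda)$. We call $\Lambda$ an *exponent matrix* of (1) if there is a $K$ such that, for every small $\theta>0$, some $Z\in\mathcal A(K,\theta)$ satisfies $X\succeq\theta^\Lambda/K$ and $Y\succeq\theta^{I-\Lambda}/K$. This notion depends only on $\mathcal F$.

**Theorem 2.2.** *(Asymptotic Goldman-Tucker Theorem) Assume Hypothesis 2.1.*

(i) *The SDLCP (1) has exactly one exponent matrix $\Lambda$, and its eigenvalues are rational.*

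(ii) *For every $K$ there is a $C$ such that*
$$X\preceq C\theta^\Lambda\quad\text{and}\quad Y\preceq C\theta^{I-\Lambda}$$
*for all $\theta\in(0,1]$ and $Z\in\mathcal A(K,\theta)$. If in addition $\lambda_{\min}(XY)\ge\theta/K$, then $X\succeq\theta^\Lambda/C$ and $Y\succeq\theta^{I-\Lambda}/C$.*

(iii) *Every solution satisfies $\mathrm{range}\,X\subset\ker\Lambda$ and $\mathrm{range}\,Y\subset\ker(I-\Lambda)$, and some solution gives equality in both. In particular, a strictly complementary solution exists if and only if all eigenvalues of $\Lambda$ are $0$ or $1$.*

Let $\Sigma$ be the set of eigenvalues of $\Lambda$, which we call the *exponents*. Let $q$ be their least common denominator, and let $r$ be the number of distinct exponents in $(0,1)$. By (iii), $r\le n-\mathrm{rank}(X^*+Y^*)$.

Take a weight $W\succ O$ and an initial point $Z^0=(X^0,Y^0)\succ O$, and write $w=(W,Z^0)$. For $\theta\in(0,1]$, consider the system

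$$Z\in\mathcal F_\theta:=(1-\theta)Z^*+\theta Z^0+\mathcal F_0,\qquad Z\succ O,\qquad X\circ Y=\theta W. \tag{2}$$

The space $\mathcal F_\theta$ is unchanged if $Z^*$ is replaced by any other point of $\mathcal F$. By Lemma 3.2, (2) has a unique solution $Z(\theta,w)$, and we call $Z(\cdot,w)$ an *AHO trajectory*. When $W=I$ and $Z^0\in\mathcal F$, it is the central path. Each iterate of the algorithm of [12] with $\theta>0$ lies on an AHO trajectory.

**Theorem 2.3.** *(Analyticity Theorem) Assume Hypothesis 2.1.*

(i) *For every $\bar w\in\mathcal S_{++}^3$, the map $(s,w)\mapsto Z(s^q,w)$ extends from $s>0$ to a real analytic map on a neighborhood of $(0,\bar w)$.*

(ii) *Let $N$ be a positive integer. If $s\mapsto Z(s^N,w)$ extends analytically to $s=0$ for some $w$, then $q$ divides $N$.*

Thus all AHO trajectories have the same ramification index $q$. Let
$$\mathrm{mid}(\Sigma)=\{(\beta+\gamma)/2:\ \beta,\gamma\in\Sigma,\ \beta\ne\gamma\}.$$

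**Theorem 2.4.** *(Midpoint Theorem) Let $\Sigma\subset[0,1]$ be finite and nonempty.*

(i) *$\Sigma$ is the set of exponents of a solvable monotone SDLCP, of some order, if and only if every $\alpha\in\Sigma\setminus\{0,1/2,1\}$ satisfies $\alpha\in\mathrm{mid}(\Sigma)$ or $1-\alpha\in\mathrm{mid}(\Sigma)$.*

(ii) *$\Sigma$ is the set of exponents of a solvable problem in the SDP case, of some order, if and only if $\Sigma\setminus\{0,1\}\subset\mathrm{mid}(\Sigma)$.*

(iii) *Under Hypothesis 2.1 we have $q\le3^r$, and $q\le2^r$ in the SDP case. Both bounds are attained for every $r$.*

After rescaling, the sets in (ii) that contain $0$ and $1$ are one-dimensional mediated sets in the sense of Reznick [22]. Midpoint relations between valuations also appear in the study of generic tropical spectrahedra [2]. No genericity is needed here.

**Corollary 2.5.** *Assume Hypothesis 2.1. Every AHO trajectory converges to a solution $Z(0,w)$, and*
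$$\|Z(\theta,w)-Z(0,w)\|=O(\theta^{1/q})$$
*uniformly for $w$ in a compact subset of $\mathcal S_{++}^3$. In the SDP case with $n\ge2$ we have $q\le2^{n-2}$. For every $n\ge2$ there is a strictly feasible primal-dual pair of SDPs with $q=2^{n-2}$ on which this rate is exact.*

## 3. Lemmas.

The first lemma is the computation behind Lemma 3.1 of [12].

**Lemma 3.1.** *Let $X$, $Y$ and $X\circ Y$ be positive definite, and let $U,V\in\mathcal S$ satisfy $U\circ Y+X\circ V=O$. Then $U\bullet V\le0$, with equality only if $U=V=O$.*

*Proof:* Write $U=X\circ H$ with $H\in\mathcal S$. Then
$$U\bullet V=H\bullet(X\circ V)=-(Y\circ H)\bullet(X\circ H)=-\tfrac12\mathrm{Tr}\,(HXHY)-\tfrac12\mathrm{Tr}\,(H(X\circ Y)H).$$
Both traces are nonnegative, and the second is positive unless $H=O$. If $H=O$, then $U=O$ and $X\circ V=O$, so $V=O$. ∎

The next lemma is known; see [19, 21]. We include a short proof based on Theorem 3.1 of [13]: if a monotone affine subspace of dimension $d$ contains a positive definite pair, then for each $\mu>0$ it contains exactly one positive definite pair with $XY=\mu I$.

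**Lemma 3.2.** *Under Hypothesis 2.1, the system (2) has a unique solution, which is analytic in $(\theta,w)$. For $w$ in a compact subset of $\mathcal S_{++}^3$, there is a $K$ such that this solution lies in $\mathcal A(K,\theta)$ and satisfies $\lambda_{\min}(XY)\ge\theta/K$ for all $\theta\in(0,1]$.*

*Proof:* The point $\hat Z=(1-\theta)Z^*+\theta Z^0\in\mathcal F_\theta$ satisfies $\hat Z\succeq\theta Z^0$ and $\hat X\bullet\hat Y=O(\theta)$. For $Z\succeq O$ in $\mathcal F_\theta$, monotonicity gives

$$\theta(X\bullet Y^0+X^0\bullet Y)\le X\bullet\hat Y+\hat X\bullet Y\le X\bullet Y+O(\theta). \tag{3}$$

Consider the map $Z\mapsto X\circ Y$ from $\{Z\in\mathcal F_\theta:Z\succ O,\ X\circ Y\succ O\}$ to $\mathcal S_{++}$. Its derivative is nonsingular by Lemma 3.1. It is proper, by (3) and because $X\circ Y$ cannot be positive definite when $X$ or $Y$ is singular. Hence all points of $\mathcal S_{++}$ have the same number of preimages. The equation $X\circ Y=\theta I$ forces $Y=\theta X^{-1}$, so this number is one. The implicit function theorem gives analyticity.

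Finally, $X\bullet Y=\theta\,\mathrm{Tr}\,W$ and $\mathrm{dist}(Z,\mathcal F)\le\theta\|Z^0-Z^*\|$, and (3) bounds $Z$. If $u$ is a real unit eigenvector of $XY$, its eigenvalue equals $u^T(X\circ Y)u\ge\theta\lambda_{\min}(W)$. ∎

**Lemma 3.3.** *For every $K$ there is a $C$ with the following property. If $\theta\in(0,1]$, $Z,Z'\in\mathcal A(K,\theta)$ and $\lambda_{\min}(X'Y')\ge\theta/K$, then $X\preceq CX'$ and $Y\preceq CY'$.*

*Proof:* The difference $Z-Z'$ has norm at most $2K$ and lies within $2K\theta$ of $\mathcal F_0$. Hence $(X-X')\bullet(Y-Y')\ge-C_1\theta$, and so $X\bullet Y'+X'\bullet Y\le C_2\theta$, where $C_1$ and $C_2$ depend only on $K$. Since $Y'\succeq(\theta/K)(X')^{-1}$, we obtain $X\bullet(X')^{-1}\le KC_2$. Thus $X\preceq KC_2X'$. The argument for $Y$ is the same. ∎

The last lemma combines Lemma 3.1 with the sign argument used for the off-diagonal block in Lemma 5.6 of [12].

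**Lemma 3.4.** *Fix a partition of the indices into consecutive blocks. Let $X,Y\succ O$, and suppose that $XY$ is block lower triangular and that its diagonal blocks have positive definite symmetric parts. Let $U,V\in\mathcal S$ satisfy $U\bullet V\ge0$, and suppose that $UY+XV$ is block lower triangular with skew-symmetric diagonal blocks. Then $U=V=O$.*

*Proof:* Write $X=L\Delta L^T$, where $\Delta$ is block diagonal and $L$ is block lower triangular with identity diagonal blocks. Replace $X,U$ by $L^{-1}XL^{-T},L^{-1}UL^{-T}$, and $Y,V$ by $L^TYL,L^TVL$. This preserves $U\bullet V$ and conjugates $XY$ and $UY+XV$ by $L$, so it preserves all the hypotheses.

We may therefore assume that $X$ is block diagonal. Then $Y=X^{-1}(XY)$ is both block lower triangular and symmetric, hence block diagonal.

For blocks $a<b$ we have $U_{ab}Y_{bb}+X_{aa}V_{ab}=O$, so
$$U_{ab}\bullet V_{ab}=-\|X_{aa}^{-1/2}U_{ab}Y_{bb}^{1/2}\|^2.$$
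For a diagonal block we have $U_{aa}\circ Y_{aa}+X_{aa}\circ V_{aa}=O$ and $X_{aa}\circ Y_{aa}\succ O$, so Lemma 3.1 applies. Thus each block contributes a negative amount to $U\bullet V$ unless both $U$ and $V$ vanish on it. ∎

## 4. Proofs of Theorems 2.2 and 2.3.

### 4.1. Proof of Theorem 2.2.

Let $Z(\theta)$ be the trajectory with $W=I$ and $Z^0=(I,I)$. Then $Y(\theta)=\theta X(\theta)^{-1}$, and Lemma 3.2 gives $(\theta/K)I\preceq X(\theta)\preceq KI$.

The graph of $Z(\cdot)$ is semialgebraic. We use the standard fact [5] that a semialgebraic function of $\theta$ either vanishes for all small $\theta>0$ or is asymptotic to $c\theta^a$ with $c\ne0$ and $a$ rational. So each nonzero $u\in\mathbb R^n$ has a rational order $a(u)\in[0,1]$ with $u^TX(\theta)u\sim c(u)\theta^{a(u)}$. Put $a(0)=\infty$.

Since $(u+v)^TX(u+v)\le2u^TXu+2v^TXv$, the sets
$$\mathcal V_{\ge\alpha}=\{u:a(u)\ge\alpha\},\qquad \mathcal V_{>\alpha}=\{u:a(u)>\alpha\}$$
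are subspaces. They are nested, so $a$ takes finitely many values. Define $\Lambda$ to act as multiplication by $\alpha$ on the orthogonal complement of $\mathcal V_{>\alpha}$ in $\mathcal V_{\ge\alpha}$. Then $\Lambda$ is symmetric with rational eigenvalues in $[0,1]$, and

$$a(u)=\alpha\quad\text{whenever } \Lambda u=\alpha u,\ u\ne0. \tag{4}$$

Let $\tilde X(\theta)=\theta^{-\Lambda/2}X(\theta)\theta^{-\Lambda/2}$. In an orthonormal eigenbasis of $\Lambda$, this positive definite matrix has a bounded diagonal by (4). Its entries are therefore bounded semialgebraic functions, and it has a limit $\tilde X_0\succeq O$ as $\theta\to0$.

We claim that $\tilde X_0\succ O$. Lemma 3.3 gives $X(\theta/2)\preceq CX(\theta)$. Multiplying on both sides by $\theta^{-\Lambda/2}$ and letting $\theta\to0$, we obtain
$$2^{-\Lambda/2}\,\tilde X_0\,2^{-\Lambda/2}\preceq C\tilde X_0 .$$
Hence $\ker\tilde X_0$ is invariant under $2^{-\Lambda/2}$. If this kernel were nonzero, it would contain an eigenvector $u$ of $\Lambda$, say with eigenvalue $\alpha$. Then $u^TX(\theta)u=\theta^\alpha u^T\tilde X(\theta)u=o(\theta^\alpha)$, which contradicts (4).

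It follows that $\theta^\Lambda/C\preceq X(\theta)\preceq C\theta^\Lambda$ on $(0,1]$ for some $C$. By inversion, $\theta^{I-\Lambda}/C\preceq Y(\theta)\preceq C\theta^{I-\Lambda}$. So $\Lambda$ is an exponent matrix, and (ii) follows by comparing $Z$ with $Z(\theta)$ through Lemma 3.3.

Let $\Lambda'$ be another exponent matrix. By (ii), $\theta^{\Lambda'}\preceq C\theta^\Lambda$ and $\theta^{-\Lambda'}\preceq C\theta^{-\Lambda}$ for small $\theta$. The second inequality means $\theta^\Lambda\preceq C\theta^{\Lambda'}$. Now $\{u:u^T\theta^\Lambda u=O(\theta^\alpha)\}$ is the sum of the eigenspaces of $\Lambda$ with eigenvalues at least $\alpha$. These subspaces are thus the same for $\Lambda$ and $\Lambda'$ for every $\alpha$, and $\Lambda'=\Lambda$. This proves (i).

A solution belongs to $\mathcal A(K,\theta)$ for one $K$ and all $\theta$. As $\theta\to0$, the matrices $\theta^\Lambda$ and $\theta^{I-\Lambda}$ tend to the orthogonal projections onto $\ker\Lambda$ and $\ker(I-\Lambda)$. So (ii) gives the inclusions in (iii). The limit of $Z(\theta)$ is a solution, and the lower bounds show that it gives equality. ∎

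### 4.2. The limit problem.

After an orthogonal change of basis, let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\le\dots\le\lambda_n$. Give the coordinate $X_{ij}$ the *degree* $(\lambda_i+\lambda_j)/2$, and the coordinate $Y_{ij}$ the degree $1-(\lambda_i+\lambda_j)/2$. All degrees lie in $[0,1]$ and are multiples of $1/(2q)$.

Let $Z^{[e]}=(X^{[e]},Y^{[e]})$ denote the part of $Z$ of degree $e$. Note that $X^{[e]}\bullet Y^{[e']}=0$ unless $e+e'=1$. By Theorem 2.2 (iii), every solution equals its part of degree zero.

Put $\theta=t^{2q}$ and define
$$\mathcal D_tZ=\sum_e t^{2qe}Z^{[e]}=(DXD,\ D'YD'),\qquad D=\mathrm{diag}(t^{q\lambda_i}),\quad D'=\mathrm{diag}(t^{q-q\lambda_i}).$$
For $t\ne0$ of either sign, $\mathcal D_t$ preserves positive definiteness and multiplies $X\bullet Y$ by $\theta$. For $t>0$, Theorem 2.2 (ii) says that $\mathcal D_t^{-1}\mathcal A(K,\theta)$ is bounded uniformly in $t$, and that $\mathcal D_t^{-1}Z(\theta,w)$ is uniformly positive definite.

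Choose a basis $B_1,\dots,B_d$ of $\mathcal F_0$ as follows. For each degree $e$ in increasing order, extend the vectors already chosen to a basis of the subspace of $\mathcal F_0$ whose elements have no part of degree above $e$. In the SDP case, do this separately in $\mathcal L\times\{O\}$ and $\{O\}\times\mathcal L^\perp$. Let $e_j$ be the highest degree occurring in $B_j$. By construction, the parts $B_j^{[e_j]}$ are linearly independent.

The vectors
$$B_j(t)=t^{2qe_j}\mathcal D_t^{-1}B_j=\sum_{e\le e_j}t^{2q(e_j-e)}B_j^{[e]}$$
are polynomials in $t$. They are linearly independent for every $t$, including $t=0$. By compactness,

$$\|\xi\|\le C\Big\|\sum_j\xi_jB_j(t)\Big\|\quad\text{for all }\xi\in\mathbb R^d,\ t\in[0,1]. \tag{5}$$

Let $\mathcal G$ be the span of the $B_j(0)$. It has the following properties.

- It is monotone, being a limit of the monotone spaces $\mathcal D_t^{-1}\mathcal F_0$.
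- If $Z\in\mathcal G$, then $Z^{[e]}\in\mathcal G$ for every $e$.
- In the SDP case, it is a product of two subspaces of $\mathcal S$.

For $t\ne0$, the space $\mathcal D_t^{-1}\mathcal F_\theta$ consists of the points

$$\tilde Z(t,\xi,w)=(1-t^{2q})Z^*+\sum_e t^{2q(1-e)}(Z^0)^{[e]}+\sum_j\xi_jB_j(t),\qquad \xi\in\mathbb R^d. \tag{6}$$

This is a polynomial map. At $t=0$ its image is the *limit space* $Z^*+(Z^0)^{[1]}+\mathcal G$.

### 4.3. Proof of Theorem 2.3.

Let $\tilde Z=(\tilde X,\tilde Y)$ be given by (6), and put $M=\tilde X\tilde Y$ and $Z=\mathcal D_t\tilde Z$. For $t\ne0$ we have $XY=\theta DMD^{-1}$. For $i\le j$, let $k_{ij}=q(\lambda_j-\lambda_i)$, a nonnegative integer. Then $X\circ Y=\theta W$ is equivalent to

$$M_{ij}+t^{2k_{ij}}M_{ji}-2t^{k_{ij}}W_{ij}=0\qquad(i\le j). \tag{7}$$

These are $d$ equations in the $d$ unknowns $\xi$, polynomial in $(t,\xi,w)$. Partition the indices according to the distinct eigenvalues of $\Lambda$. At $t=0$, (7) says that $M$ is block lower triangular and that its diagonal blocks have the same symmetric parts as those of $W$.

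Fix $\bar w$. By Theorem 2.2 (ii) and (5), the coordinates $\xi$ of $\mathcal D_t^{-1}Z(t^{2q},\bar w)$ stay bounded as $t\downarrow0$. Let $\bar\xi$ be an accumulation point. Then $(0,\bar\xi,\bar w)$ solves (7), and $\tilde Z(0,\bar\xi,\bar w)\succ O$.

A null vector of the Jacobian with respect to $\xi$ at this point corresponds to a pair $(U,V)\in\mathcal G$ for which $U\tilde Y+\tilde XV$ is block lower triangular with skew-symmetric diagonal blocks. Lemma 3.4 gives $(U,V)=(O,O)$, so the Jacobian is nonsingular.

The implicit function theorem now provides an analytic solution $\xi(t,w)$ of (7) near $(0,\bar w)$, with $\tilde Z\succ O$. For small $t\ne0$ of either sign, $\mathcal D_t\tilde Z$ solves (2). By uniqueness,
$$\mathcal D_t\tilde Z(t,\xi(t,w),w)=Z(t^{2q},w).$$
The left side is analytic at $(0,\bar w)$, and the right side is even in $t$. Hence the power series contains only even powers of $t$, and it is a convergent series in $s=t^2$ and $w-\bar w$. This proves (i).

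For (ii), Theorem 2.2 (ii) shows that $X_{ii}(s^N,w)$ has exact order $s^{N\lambda_i}$. The order of an analytic function is an integer, so every $N\lambda_i$ is an integer. ∎

Scaling followed by the implicit function theorem is also the method of [10, 15, 21, 23]. Theorem 2.2 supplies the scaling that was missing in the general case.

**Remark 4.1.** For $W=I$ we have $\tilde X\tilde Y=I$ for all $t$. So the limit space contains a positive definite pair with $\tilde X\tilde Y=I$, which is unique by [13]. The limit of the trajectory is the degree-zero part of that pair. This identifies the limit of the central path, including the cases [11] where it is not the analytic center of the solution set.

## 5. Proofs of Theorem 2.4 and Corollary 2.5.

For a pair $\tilde Z=(\tilde X,\tilde Y)$, put
$$p(e)=\tilde X^{[e]}\bullet\tilde Y^{[1-e]}=\sum_{(\lambda_i+\lambda_j)/2=e}\tilde X_{ij}\tilde Y_{ij}.$$

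### 5.1. Necessity in (i) and (ii).

Let $\tilde Z\succ O$ belong to the limit space. Then $\tilde Z^{[e]}\in\mathcal G$ for $0<e<1$. If also $e\ne1/2$, monotonicity applied to $\tilde Z^{[e]}\pm\tilde Z^{[1-e]}$ gives $\pm(p(e)+p(1-e))\ge0$. Thus

$$p(e)+p(1-e)=0\qquad(0<e<1,\ e\ne1/2). \tag{8}$$

In the SDP case, $(\tilde X^{[e]},\pm\tilde Y^{[1-e]})\in\mathcal G$, and so

$$p(e)=0\qquad(0<e<1). \tag{9}$$

Suppose that $e\notin\mathrm{mid}(\Sigma)$. Then only indices with $\lambda_i=\lambda_j=e$ contribute to $p(e)$. If $e\notin\Sigma$, this gives $p(e)=0$. If $e\in\Sigma$, then $p(e)$ is the inner product of two positive definite principal submatrices, so $p(e)>0$. The conditions in (i) and (ii) now follow from (8) and (9).

### 5.2. Sufficiency in (i) and (ii).

We treat both assertions together. The *class* of $\alpha$ is $\{\alpha,1-\alpha\}$ for (i) and $\{\alpha\}$ for (ii). Let $\mathcal K$ be the set of classes of the elements of $\Sigma\cap(0,1)$, omitting $\{1/2\}$ for (i). For each $\kappa\in\mathcal K$, choose distinct $\beta_\kappa,\gamma_\kappa\in\Sigma$ whose midpoint lies in $\kappa$.

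Let $S_{\kappa\kappa'}$ count how many of $\beta_\kappa,\gamma_\kappa$ lie in $\kappa'$. The matrix $S/2$ is substochastic. One of $\beta_\kappa,\gamma_\kappa$ is strictly farther from $1/2$ than their midpoint, so from every class one can reach a row of $S/2$ with sum less than one. Hence $S/2$ has spectral radius less than one, and the system

$$2c_\kappa=|\Sigma\cap\kappa|+\sum_{\kappa'}S_{\kappa'\kappa}(1+c_{\kappa'})\qquad(\kappa\in\mathcal K) \tag{10}$$

has a positive solution.

Build a diagonal matrix $\Lambda$ and a block diagonal matrix $\tilde X\succ O$ from the following blocks.

- For each $\alpha\in\Sigma$, take the block $(\alpha)$ in $\Lambda$ and the block $(1)$ in $\tilde X$.
- For each $\kappa\in\mathcal K$, take $\mathrm{diag}(\beta_\kappa,\gamma_\kappa)$ in $\Lambda$ and $\begin{pmatrix}1&h\\h&1\end{pmatrix}$ in $\tilde X$, where $h^2=c_\kappa/(1+c_\kappa)$.

Let $\tilde Y=\tilde X^{-1}$, and define degrees from $\Lambda$ as in Section 4.2. In the block of $\kappa$, the products $\tilde X_{ij}\tilde Y_{ij}$ equal $1+c_\kappa$ on the diagonal and $-c_\kappa$ off it. So (10) says that $\sum_{e\in\kappa}p(e)=0$. For (i) this gives (8), and clearly $p(1/2)\ge0$. For (ii) it gives (9).

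For (i), the span of the $\tilde Z^{[e]}$ with $0<e<1$ is therefore monotone. A monotone subspace is the graph of a linear contraction $U+V\mapsto U-V$ defined on a subspace of $\mathcal S$. Extending the contraction by zero on the orthogonal complement gives a monotone $\mathcal F_0$ of dimension $d$.

For (ii), let $\mathcal L$ be the span of the $\tilde X^{[e]}$ with $0<e<1$, and let $\mathcal F_0=\mathcal L\times\mathcal L^\perp$. By (9), $\tilde Y^{[e]}\in\mathcal L^\perp$ for $0<e<1$.

In both cases $\mathcal F_0$ contains every $\tilde Z^{[e]}$ with $0<e<1$. Put $\mathcal F=\tilde Z^{[0]}+\mathcal F_0$. Then $\tilde Z^{[0]}$ solves (1). The pair
$$\sum_e\theta^e\tilde Z^{[e]}=\big(\theta^{\Lambda/2}\tilde X\theta^{\Lambda/2},\ \theta^{(I-\Lambda)/2}\tilde Y\theta^{(I-\Lambda)/2}\big)$$
is bounded, lies within $O(\theta)$ of $\mathcal F$, and has product $\theta I$. Hence $\Lambda$ is the exponent matrix of this problem.

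### 5.3. Proof of (iii).

Regard the exponents $\alpha_1,\dots,\alpha_r$ in $(0,1)$ as unknowns. If $\alpha_i=1/2$, take the equation $2\alpha_i=1$. Otherwise (i) gives an equation
$$2\alpha_i-\sigma(\beta+\gamma)=1-\sigma,$$
where $\sigma=\pm1$ and $\beta,\gamma\in\Sigma$ are labeled so that $|\beta-1/2|>|\alpha_i-1/2|$. In the SDP case we take $\sigma=1$, by (ii). This is a square linear system with integer data. Let $\delta$ be its determinant.

Let $u_\beta\in\mathbb R^r$ be the unit vector belonging to the unknown $\beta$, with $u_0=u_1=0$. Row $i$ is the sum of $u_{\alpha_i}-\sigma u_\beta$ and $u_{\alpha_i}-\sigma u_\gamma$. If $\alpha_i=1/2$, it is the sum of two copies of $u_{\alpha_i}$.

Expand $\delta$ by choosing one summand in each row. Each of the $2^r$ terms has the form $\det(I-\Pi)$, where each row of $\Pi$ has at most one nonzero entry, equal to $\pm1$. The directed graph of $\Pi$ has disjoint cycles, and
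$$\det(I-\Pi)=\prod_{\text{cycles}}\big(1-\text{product of the entries along the cycle}\big).$$
Each factor is $0$ or $2$.

An edge coming from a first summand strictly increases the distance from $1/2$, so every cycle uses a second summand. A term with $j$ second summands therefore lies in $[0,2^j]$, and the term with $j=0$ equals $1$. Hence $1\le\delta\le3^r$. In the SDP case every factor is $0$, so each term is $0$ or $1$ and $\delta\le2^r$. By Cramer's rule, $q$ divides $\delta$.

The set $\{0,1,2^{-1},\dots,2^{-r}\}$ satisfies the condition in (ii) and has $q=2^r$. The numbers $\alpha_i=(1+(-1/3)^i)/2$, $0\le i\le r$, satisfy $1-\alpha_i=(\alpha_{i-1}+\alpha_i)/2$ for $i\ge1$. So they satisfy the condition in (i), and they have $q=3^r$. ∎

### 5.4. Proof of Corollary 2.5.

The first assertion follows from Theorem 2.3 (i) and compactness. In the SDP case with $r\ge1$, the smallest and largest exponents are not midpoints, so they are $0$ and $1$. Hence $r\le n-2$ and $q\le2^{n-2}$. If $r=0$, then $q=1$.

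For sharpness we use an example of the type given by Sturm [25]. Index the rows by $0,\dots,n-1$, and minimize $X_{11}$ subject to
$$X\succeq O,\qquad X_{00}=1,\qquad X_{i+1,i+1}=X_{0i}\quad(1\le i\le n-2).$$
This problem is strictly feasible, and its only solution is $\mathrm{diag}(1,0,\dots,0)$. Since the solution set is bounded, the dual is strictly feasible too. The cost matrix $Y^*$ is a dual solution.

Let $x_0=1$ and $x_i=\theta^{1/2^i}$ for $i\ge1$. Then $(xx^T,Y^*)$ is bounded and feasible, with residual $\theta$. By Lemmas 3.2 and 3.3, every trajectory satisfies $X_{n-1,n-1}(\theta,w)\ge c\,\theta^{1/2^{n-2}}$ for some $c>0$, while this entry tends to zero. So $q=2^{n-2}$ and the rate is exact. ∎

## 6. Error Bounds and Semidefinite Representations.

Let $Z\in\mathcal A(K,\theta)$, and let $Z'$ be its projection onto $\mathcal F$. Since all degrees are at most one, $\mathcal D_t^{-1}(Z-Z')$ is bounded for $t=\theta^{1/(2q)}$. Theorem 2.2 (ii) and (5) therefore give

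$$Z'=Z^*+\sum_j\xi_j\theta^{e_j}B_j,\qquad \|\xi\|\le C,\qquad \|Z-Z'\|\le K\theta. \tag{11}$$

Conversely, $\mathcal D_t^{-1}Z(\theta,w)$ is bounded and uniformly positive definite, and $B_j(t)$ is bounded. So for each $w$ there are $c>0$ and $K$ with

$$Z(\theta,w)\pm c\,\theta^{e_j}B_j\in\mathcal A(K,\theta)\quad\text{for all }j\text{ and }\theta\in(0,1]. \tag{12}$$

Sturm [25] bounded the Hölder exponent of a linear matrix inequality from below by means of its singularity degree. The degrees $e_j$ give the exact exponent for (1).

**Theorem 6.1.** *Assume Hypothesis 2.1, and let $\mathcal Z^*$ be the solution set. Let $\nu$ be the least positive number among $e_1,\dots,e_d,1$, so that $2q\nu$ is an integer. For every $K$ there is a $C$ such that*
$$\mathrm{dist}(Z,\mathcal Z^*)\le C\,\mathrm{res}(Z)^\nu\quad\text{for all }Z\succeq O\text{ with }\|Z\|\le K.$$
*For large $K$, no exponent greater than $\nu$ has this property.*

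*Proof:* We may assume that $\theta=\mathrm{res}(Z)\in(0,1]$. Let $\bar Z$ be obtained from $Z'$ in (11) by dropping the terms with $e_j>0$. Then $\bar Z\in\mathcal F$, $\bar Z=\bar Z^{[0]}$ and $\|Z-\bar Z\|=O(\theta^\nu)$.

Let $Z^\circ$ be a solution giving equality in Theorem 2.2 (iii). For a suitable $\epsilon=O(\theta^\nu)$, the pair $(\bar Z+\epsilon Z^\circ)/(1+\epsilon)$ is positive semidefinite. It lies in $\mathcal F$ and has degree zero, so it is a solution. This proves the bound.

If $\nu=e_j$, the two points in (12) have parts of degree $\nu$ that differ by $2c\theta^\nu B_j(0)$. Solutions have no such part, so one of the two points is at distance at least $c\theta^\nu\|B_j(0)\|$ from $\mathcal Z^*$. In the remaining case $\nu=1$, use $Z^*+\theta(I,I)$, noting that $(I,I)$ has a nonzero part of positive degree. ∎

The Midpoint Theorem also limits what a small SDP can express. A *semidefinite representation of order $n$* of a set writes it as an affine image of $\{v:A(v)\succeq O\}$, where $A$ is an affine map into the symmetric matrices of order $n$. For $\beta\in(0,1)$, let
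$$\mathcal P_\beta=\{(x,y):\ 0\le y\le1,\ 0\le x\le y^\beta\}.$$

If $\beta$ has denominator $b$ in lowest terms, representations of order $O(\log b)$ are known [8]. Logarithmic lower bounds are known for a restricted class of second-order cone representations, which correspond to mediated sets [26]. For arbitrary semidefinite representations, the algebraic degree gives a lower bound of order $\sqrt{\log b}$ [7]. We close this gap.

**Theorem 6.2.** *Let $\beta\in(0,1)$ have denominator $b$ in lowest terms. Every semidefinite representation of $\mathcal P_\beta$ has order $n\ge1+\log_2b$.*

*Proof:* Take a representation of least order. Some $A(v)$ is positive definite. Otherwise the feasible matrices would have a common null vector, and we could lower the order by restricting $v$ to the affine hull of the feasible set.

Since $\mathcal P_\beta$ is bounded, $(x,y)$ is constant along any direction in which $A$ changes by a matrix $R\succeq O$. Taking $R=O$ shows that $x$ and $y$ are affine functions of $X=A(v)$.

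Suppose that some such $R$ is nonzero, and compress $A$ to $\ker R$. A point where the compression is positive definite becomes feasible after a long step in that direction, so its image lies in $\mathcal P_\beta$. Such points are dense in the set where the compression is positive semidefinite, and $\mathcal P_\beta$ is closed. So the compression is a smaller representation, which is impossible. Hence the feasible matrices $X$ form a compact set.

Now consider the SDP of minimizing $y(X)$. It and its dual are strictly feasible. So Hypothesis 2.1 holds, the central path $Z(\theta)$ exists, and
$$y(X)=X\bullet Y^*,\qquad x(X^*)=0,\qquad y(X(\theta))\le n\theta.$$
Among the basis vectors $B_j=(U_j,O)$ along which $x$ is not constant, choose one of least degree $e=e_j$.

Apply (11) to $(X,Y^*)\in\mathcal F$, where $X$ is a feasible matrix with image $(\theta^\beta,\theta)$. This gives $\theta^\beta=O(\theta^e)$.

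By (12), both matrices $X(\theta)\pm c\theta^eU_j$ are feasible. Their values of $y$ are nonnegative and sum to at most $2n\theta$, so their values of $x$ lie in $[0,(2n\theta)^\beta]$. This gives $\theta^e=O(\theta^\beta)$.

Hence $\beta=e$ is the average of two exponents. For $n=1$, Theorem 2.4 (ii) would force $\beta\in\{0,1\}$, so $n\ge2$. Therefore $b\le2q\le2^{n-1}$. ∎

## 7. Local Convergence.

Theorem 2.3 yields Taylor estimates that are uniform in the weight, which is the kind of regularity assumed in [17]. We illustrate this with a corrector-free algorithm modeled on that of Stoer, Wechs and Mizuno [24] for the LCP. Higher-order AHO predictors in a root of $\theta$ were proposed in [17]. Here the correct root is read off from the eigenvalues of the iterate.

**Algorithm 7.1.**

Step 0: Let $Z^0=(I,I)$, $W_0=I$, $\theta_0=1$ and $k=0$.

Step 1: Let $\ell=1+|\log\theta_k|$, and let $a_1,\dots,a_n$ be the eigenvalues of $-(\log X^k)/\ell$. Let $q_k$ be the least positive integer not exceeding $\ell$ for which every $q_ka_i$ is within $\ell^{-1/2}$ of an integer. If there is none, let $q_k=1$.

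Step 2: Put $\theta(s)=\theta_k(1-s)^{q_k}$ and $w_k=(W_k,Z^0)$. Compute the Taylor polynomial $(X(s),Y(s))$ of degree $2q_k$ of $s\mapsto Z(\theta(s),w_k)$ at $s=0$.

Step 3: Let $\eta_k=1/(2(k+1)(k+2))$. Find the largest $s_k\in[0,1]$ such that
$$\|X(s)\circ Y(s)-\theta(s)W_k\|\le\eta_k\theta(s)\quad\text{for all }s\in[0,s_k]. \tag{13}$$
Let $Z^{k+1}=(X(s_k),Y(s_k))$ and $\theta_{k+1}=\theta(s_k)$. If $\theta_{k+1}=0$, stop.

Step 4: Let $W_{k+1}=X^{k+1}\circ Y^{k+1}/\theta_{k+1}$, increase $k$ by one, and return to Step 1.

Let $\tau_j$ be the coefficient of $s^j$ in $\theta(s)$, and take any $\bar Z\in\mathcal F$. The Taylor coefficients $(X_j,Y_j)$ in Step 2 solve
$$X^k\circ Y_j+X_j\circ Y^k=\tau_jW_k-\sum_{0<i<j}X_i\circ Y_{j-i},\qquad (X_j,Y_j)\in\tau_j(Z^0-\bar Z)+\mathcal F_0 .$$
So an iteration needs one factorization of the AHO system and $2q_k$ solves with it.

**Theorem 7.2.** *Assume Hypothesis 2.1. Algorithm 7.1 either stops at a solution or generates a sequence converging to a solution. In the latter case, $q_k=q$ for all large $k$, and $\theta_{k+1}=o(\theta_k^2)$.*

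*Proof:* Since $\theta(s)$ has degree at most $2q_k$, the arc satisfies the affine constraint in (2) with $\theta=\theta(s)$. Since $\sum\eta_k=1/2$, (13) gives $\|W_k-I\|\le1/2$ and keeps $X(s)\circ Y(s)$ positive definite while $\theta(s)>0$. By continuity, $X(s)$ and $Y(s)$ stay positive definite there. Hence $Z^k=Z(\theta_k,w_k)$ whenever $\theta_k>0$, and a point at which the algorithm stops is a solution. Assume from now on that it does not stop.

Suppose that $\theta_k$ is bounded away from zero. Then $q_k$ is bounded. By Lemma 3.2 and compactness, the left side of (13) is $O(s^3)$ for $s\le1/2$, uniformly in $k$. Thus, for some $c>0$,

$$s_k\ge c\,(k+1)^{-2/3}. \tag{14}$$

Since $\theta_{k+1}\le(1-s_k)\theta_k$, this is a contradiction. So $\theta_k\to0$. The weights $W_k$ converge, and Theorem 2.3 (i) shows that $Z^k$ converges to a solution.

By Theorem 2.2 (ii), $a_i=\lambda_i+O(1/\ell)$ after sorting. Hence $q_k=q$ for large $k$.

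By Theorem 2.3 (i) and Lemma 3.2, the derivative of order $2q+1$ of $\sigma\mapsto Z(\sigma^q,w_k)$ is bounded on $[0,1]$, uniformly in $k$. Substituting $\sigma=\theta_k^{1/q}(1-s)$, we see that for large $k$ the left side of (13) is at most
$$C\,\theta_k^{2+1/q}s^{2q+1}\quad\text{for all }s\in[0,1].$$
This gives (14) again, so $\theta_k=O(\exp(-c'k^{1/3}))$ for some $c'>0$. It also gives $\theta_{k+1}\le C\theta_k^{2+1/q}/\eta_k$. Since $\theta_k^{1/q}/\eta_k\to0$, the assertion follows. ∎

## 8. Concluding Remarks.

Several known results are special cases of the theorems above.

- Under strict complementarity, $\Lambda$ is a projection and $q=1$. Theorem 2.2 (ii) then gives the block estimates in Lemma 5.3 of [12], and Corollary 2.5 gives the $O(\theta)$ bound on the off-diagonal blocks in Lemma 5.6 of [12]. Theorem 2.3 (i) gives the analyticity results of [10, 15, 21].
- For a monotone LCP written with diagonal matrices, the pair in Remark 4.1 with $Z^0=(I,I)$ is diagonal. Equation (8) then leaves only the exponents $0$, $1/2$ and $1$, in agreement with [23].
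- The common exponent of [17] equals $q$. It does not depend on the neighborhood of weights, and it is at most $2^{n-2}$ for $n\ge2$.

Our estimates are asymptotic, and their constants depend on the instance. We claim no polynomial complexity bound for Algorithm 7.1, whose final iterations use $2q$ solves each. Two questions remain open. One is the complexity of computing $\Lambda$ from rational data. The other is the largest value of $q$ for a general monotone SDLCP as a function of $n$, since the bound $3^r$ has been shown to be sharp only as a function of $r$.
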